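# Leverage, Censoring and the Chi-Square Approximation for Partial Penalized Tobit Tests

Claude

*Autonomous unpublished manuscript*

**Abstract:** The partial penalized Wald, score and likelihood ratio statistics for $r$ linear restrictions in a sparse Tobit model are known to be approximately chi-square when the predictors and latent means are bounded and the number $k$ of tested or active coefficients satisfies $k^3\log k=o(n)$. We derive their distribution in much larger models, allowing unbounded latent means and censoring rates that tend to zero or one. We assume leverage and growth conditions, and signal strength conditions that give support recovery. At suitable local solutions, the three statistics then share an approximate noncentral chi-square law with an explicit bias term, which yields a necessary and sufficient condition for the usual approximation. For noncentrality $O(\sqrt r)$ and bounded, well-conditioned designs, $k^2=o(n\sqrt r)$ suffices, and this cannot be improved in general. With equal leverages, however, the bias only rescales the parameter and does not affect the tests. Consequently, for Gaussian designs with signal-to-noise ratio $\tau$ and a nonvanishing uncensored fraction, the growth condition can be weakened to $(\log n)^3[k^3/\{n^2(1+\tau)\}+k\sqrt r/n]\to0$.

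*Key words and phrases:* censoring, high-dimensional inference, leverage, linear hypothesis, Wilks phenomenon.

## 1. Introduction

Measurements with a detection limit are often recorded alongside many candidate predictors. In studies of HIV drug resistance, for example, viral load is left-censored and is regressed on a long list of mutations. A test of a group of mutations must fit that group together with every other relevant predictor, so the fitted model can remain large after variable selection. The censoring rate may also be extreme, since an effective treatment pushes most responses below the limit.

Shi et al. (2019) introduced partial penalized tests of general linear hypotheses in generalized linear models, and Jacobson and Zou (2025) developed them for the Tobit model. Let $k$ count the coefficients that are tested or nonzero. Theorem 2 of Jacobson and Zou (2025) gives a noncentral chi-square approximation when $k^3\log k=o(n)$. It assumes bounded standardized latent means, which excludes strong signals and extreme censoring rates. Jacobson (2024) obtained guarantees for computed solutions in generalized linear models. Ham, Yu and Jacobson (2026) treated online M-estimation, including the Tobit model, through first-order Bahadur representations.

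Other authors have asked how large a model can be before Wilks' theorem fails. Portnoy (1988) reached $k=o(n^{2/3})$ for simple hypotheses in exponential families. Chardon, Pathak and Zhivotovskiy (2026) showed that this is the boundary for the global null in logistic regression with Gaussian predictors. He, Jiang, Wen and Xu (2021) found the boundary for Gaussian linear models. Sur, Chen and Candès (2019) obtained a rescaled chi-square limit in logistic regression with Gaussian predictors and $k\asymp n$. Tang and Reid (2020) studied a scalar parameter with fewer than $n^{1/2}$ nuisance parameters.

The closest ideas come from panel data, where the first-order bias of Cox and Snell (1968) shifts the limiting distribution of fixed effects estimators (Hahn and Newey, 2004; Fernández-Val and Weidner, 2016). Fernández-Val (2009) showed that the probit bias is a matrix-weighted multiple of the true parameter, and our formula (3.1) is a Tobit counterpart for general designs. Greene (2004) observed in simulations that fixed effects bias the Tobit variance estimate but have little effect on the slopes. To our knowledge, these works do not give the law of Tobit tests for general designs and diverging $r$ once the bias matters.

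We derive that law under conditions (C1) and (C2) below, which control leverage, growth and support recovery. The result has three consequences for alternatives with noncentrality $O(\sqrt r)$, the scale on which power is nontrivial.

1. Under the assumptions of Jacobson and Zou (2025), $k^3\log k=o(n)$ can be replaced by $k^2=o(n\sqrt r)$, which is sharp in the worst case.
2. The latent means need not be bounded. With balanced leverages, the expected number of uncensored responses replaces $n$ under heavy censoring, while light censoring permits larger models.
3. The bias matters only through the variation of the leverages. For Gaussian predictors with a nonvanishing uncensored fraction, $k=o(n^{2/3}/\log^2n)$ suffices for every $r$. With fixed $r$ and a strong signal, $k$ can be much larger.

Section 2 sets up the problem. Sections 3 and 4 treat the estimators and the tests. Section 5 studies particular designs, and Section 6 concludes. Proofs and supporting lemmas are in Sections S.1 and S.2.

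## 2. Testing Setup

We observe $y_i=\max\{y_i^*,0\}$ for $i=1,\dots,n$, where $y_i^*=x_i'\beta^*+\sigma^*\varepsilon_i$. The vectors $x_i=(1,x_{i1},\dots,x_{ip})'$ are fixed, $p\ge2$, and the $\varepsilon_i$ are independent standard normal variables. The hypothesis is
$$\mathrm H_0:\ \mathbf C\beta^*_{\mathcal M}=\mathbf t,$$
where $0\in\mathcal M$, $|\mathcal M|=m$, and $\mathbf C\in\mathbb R^{r\times m}$ has rank $r$. Put $\mathcal S=\{j\notin\mathcal M:\beta_j^*\ne0\}$, $s=|\mathcal S|$ and $k=s+m$. All of these may depend on $n$.

## 3. Partial Penalized Tobit Regression

### 3.1 Tobit likelihood

Following Olsen (1978), let $\delta=\beta/\sigma$, $\gamma=1/\sigma$ and $\theta=(\delta',\gamma)'$. Write $\phi$ and $\Phi$ for the standard normal density and distribution function, $f(t)=-\log\Phi(-t)$, and $d_i=1\{y_i>0\}$. Up to a constant, the log-likelihood is the concave function
$$\log L_n(\theta)=\sum_{i=1}^n\Big[d_i\big\{\log\gamma-\tfrac12(\gamma y_i-x_i'\delta)^2\big\}-(1-d_i)f(x_i'\delta)\Big].$$
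The hypothesis becomes the homogeneous constraint $\mathbf C\delta_{\mathcal M}=\gamma\mathbf t$.

### 3.2 Partial penalized Tobit estimators

Let
$$Q_n(\theta)=-n^{-1}\log L_n(\theta)+\sum_{j\notin\mathcal M}p_\lambda(|\delta_j|).$$
The penalty is nondecreasing, concave, and continuously differentiable on $(0,\infty)$. It vanishes at zero and has right derivative $c_*\lambda$ there, for a constant $c_*>0$. SCAD and MCP are examples. The full model estimator $\hat\theta_a$ is a local minimizer of $Q_n$. The reduced model estimator $\hat\theta_0$ is a local minimizer subject to the constraint.

#### 3.2.1 Notation

We identify a parameter supported on $\mathcal M\cup\mathcal S$ with its $k+1$ coordinates $(\delta_{\mathcal M\cup\mathcal S},\gamma)$, and restrict $x_i$ accordingly. The constraint is then $\widetilde{\mathbf C}\theta=0$ with $\widetilde{\mathbf C}=[\mathbf C\ \ \mathbf 0\ \ {-\mathbf t}]$. We write $\lesssim$ for inequality up to a constant, and $\mu^\pm=\max(\pm\mu,0)$.

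Let $\mathcal I_i$ be the Fisher information of observation $i$ at $\theta^*$ in these coordinates, and assume that $\mathcal I=\sum_i\mathcal I_i$ is nonsingular. We use the inner product $\langle u,\tilde u\rangle=u'\mathcal I\tilde u$ and its norm $\|\cdot\|$. Define
$$P=\mathcal I^{-1}\widetilde{\mathbf C}'(\widetilde{\mathbf C}\mathcal I^{-1}\widetilde{\mathbf C}')^{-1}\widetilde{\mathbf C},\qquad Z=\mathcal I^{-1}\nabla\log L_n(\theta^*),\qquad \nu=\|P\theta^*\|^2.$$
Thus $P$ is the orthogonal projection on the $r$ tested directions, and $\nu$ is the noncentrality parameter of Jacobson and Zou (2025).

Put $\mu_i=x_i'\delta^*$ and $\pi_i=\Phi(\mu_i)$, and let $N=\sum_i\pi_i$ be the expected number of uncensored responses. For $u=(u_\delta',u_\gamma)'$, let
$$g(u)=\sigma^*u_\gamma,\qquad l_i(u)=x_i'u_\delta-\mu_i^+g(u),\qquad v_i=\max_{\|u\|=1}l_i(u)^2.$$
We call $v_i$ the *leverage* of observation $i$. Without censoring it reduces to the usual hat value. The *bias vector* and the *shifted noncentrality* are
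$$b=\tfrac12\,\mathcal I^{-1}\sum_{i=1}^nv_i\,\mathcal I_i\theta^*,\qquad \nu^\dagger=\|P(\theta^*+b)\|^2.\tag{3.1}$$

Our conditions use rescaled leverages. Let $a_i=1+\mu_i^-$ if $\mu_i\ge-4\sqrt{\log n}$, and $a_i=1/|\mu_i|$ otherwise. Define the $2\times(k+1)$ matrix $A_i$ by $A_iu=(a_il_i(u),g(u))'$, and set
$$q_i=\operatorname{tr}(A_i\mathcal I^{-1}A_i'),\qquad \tilde q_i=\operatorname{tr}(A_iP\mathcal I^{-1}A_i'),$$
$$q=\max\{k/N,\max_iq_i\},\qquad \tilde q=\max\{r/N,\max_i\tilde q_i\}.$$
Note that $\tilde q_i\le q_i$ and $\tilde q\le q$. Finally, let
$$\omega_i=\pi_i(1-\pi_i)(1+\mu_i^+)^8+\frac1n,\qquad \Omega=\sum_i\omega_i\{1+(a_i\mu_i^-)^2\},$$
$$B=\sum_i\omega_iq_i^2+\frac{k^2}{N^2}\min(N,\Omega),\qquad D=B+\nu+\sqrt r.$$
The weight $\omega_i$ is small unless the censoring status of observation $i$ is uncertain.

#### 3.2.2 Assumptions

Let $\delta_{\min}=\min_{j\in\mathcal S}|\delta_j^*|$, $\bar\pi_i=\pi_i+1/n$, and
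$$\varsigma^2=\max_{j\notin\mathcal M\cup\mathcal S}\Big\{\sum_i\bar\pi_ia_i^2x_{ij}^2+(\log p)\max_ia_i^2x_{ij}^2\Big\}.$$

**(C1)** $\nu=O(k)$, $\ q(D+\log n)\to0$, and $\tilde qD^3=o(r)$.

**(C2)** $\max_{j\in\mathcal S}k(\mathcal I^{-1})_{jj}/\delta_j^{*2}\to0$; $\ np'_\lambda(\delta_{\min}/2)\,[s\,\lambda_{\max}\{(\mathcal I^{-1})_{\mathcal{SS}}\}]^{1/2}\to0$; and $\varsigma\sqrt{k+\log p}=o(n\lambda)$.

Requirements on an empty index set are void. Condition (C2) serves only to recover $\mathcal S$ and to make the penalty negligible on it.

For comparison with earlier work, we also consider the following *bounded setting*.

**(R)** $\sigma^*$ is fixed; $\max_{i,j}|x_{ij}|+\max_i|\mu_i|=O(1)$; $\lambda_{\min}(\mathcal I)\gtrsim n$; $\log p=O(n)$; $\nu=O(r)$; $\sqrt{(k+\log p)/n}=o(\lambda)$; $\lambda=o(\delta_{\min})$; and $p_\lambda'(\delta_{\min}/2)=o\{(kn)^{-1/2}\}$.

Assumptions (A1)–(A5) of Jacobson and Zou (2025) imply (R). Only $\nu=O(r)$ needs comment. It follows from their conditions $\lambda_{\max}(\mathcal I)=O(n)$, $\lambda_{\max}\{(\mathbf{CC}')^{-1}\}=O(1)$ and $\|\mathbf C\beta^*_{\mathcal M}-\mathbf t\|_2^2=O(r/n)$.

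#### 3.2.3 Asymptotic results for the estimators

**Theorem 1.** *Suppose that (C1) and (C2) hold. With probability tending to one, there are local solutions $\hat\theta_0$ and $\hat\theta_a$ whose nonzero penalized coordinates are exactly those in $\mathcal S$. Both lie within $O_p(\sqrt k)$ of $\theta^*$ in the norm $\|\cdot\|$, and*
$$\|P(\hat\theta_a-\theta^*-Z-b)\|^2=o_p(\sqrt r).$$

The bias has a special structure. Put $\kappa_i=\phi(\mu_i)\{1+\mu_i^2-\mu_if'(\mu_i)\}$, $w_i=\theta^{*\prime}\mathcal I_i\theta^*$ and $\bar v=\sum_iw_iv_i/\sum_iw_i$.

**Proposition 1.** *For every $u$, we have $u'\mathcal I_i\theta^*=2\pi_ig(u)-\kappa_ix_i'u_\delta$ and*
$$\langle b-\tfrac12\bar v\theta^*,u\rangle=-\tfrac12\sum_i(v_i-\bar v)\kappa_i\{x_i'u_\delta-\mu_ig(u)\}.\tag{3.2}$$
*Moreover, $\|b-\frac12\bar v\theta^*\|^2\le\frac14\sum_iw_i(v_i-\bar v)^2$.*

Equal leverages therefore make $b$ a multiple of $\theta^*$. Such a bias changes $\sigma$ but not $\beta$, and it gives $Pb=0$ under every true linear hypothesis.

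## 4. Partial Penalized Tobit Tests

### 4.1 Test statistics and testing procedure

Let $H=-\nabla^2\log L_n$. Derivatives, and the columns of $\widetilde{\mathbf C}$, refer to $\gamma$, $\delta_{\mathcal M}$ and the coordinates selected by the estimator concerned. The statistics of Jacobson and Zou (2025) are
$$T_W=(\widetilde{\mathbf C}\hat\theta_a)'\{\widetilde{\mathbf C}H(\hat\theta_a)^{-1}\widetilde{\mathbf C}'\}^{-1}\widetilde{\mathbf C}\hat\theta_a,$$
$$T_S=\nabla\log L_n(\hat\theta_0)'H(\hat\theta_0)^{-1}\nabla\log L_n(\hat\theta_0),\qquad T_L=2\{\log L_n(\hat\theta_a)-\log L_n(\hat\theta_0)\}.$$
Each test rejects when its statistic exceeds the upper $\alpha$ quantile of $\chi^2(r)$, for a fixed $\alpha\in(0,1)$. Below, $T$ is any of the three statistics, evaluated at the solutions in Theorem 1.

### 4.2 Approximate distributions of the test statistics

**Theorem 2.** *Suppose that (C1) and (C2) hold. Then $T=\|P(Z+\theta^*+b)\|^2+o_p(\sqrt{r+\nu^\dagger})$, and*
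$$\sup_x\big|\Pr(T\le x)-\Pr\{\chi^2(r,\nu^\dagger)\le x\}\big|\to0.\tag{4.1}$$
*The usual approximation*
$$\sup_x\big|\Pr(T\le x)-\Pr\{\chi^2(r,\nu)\le x\}\big|\to0\tag{4.2}$$
*holds if and only if $\nu^\dagger-\nu=o(\sqrt{r+\nu})$. Under $\mathrm H_0$, the rejection probability tends to $\alpha$ if and only if $\|Pb\|^2=o(\sqrt r)$, and it tends to one if $\|Pb\|^2/\sqrt r\to\infty$. In addition, $\|Pb\|\lesssim\sqrt B+o(1)$.*

The three tests thus remain equivalent even when (4.2) fails. Agreement among them is no evidence that they are correctly calibrated.

**Corollary 1.** *If (C2) holds, $\nu=O(\sqrt r)$, $q(\sqrt r+\log n)\to0$ and $B=o(\sqrt r)$, then (4.2) holds.*

When the leverages are balanced, in the sense that $q=O(k/N)$, the two growth conditions become
$$k(\sqrt r+\log n)=o(N),\qquad k^2\min(N,\Omega)=o(N^2\sqrt r).\tag{4.3}$$
These allow $N/n\to0$. For fixed $r$ and sufficiently light censoring, they allow any $k=o(n/\log n)$.

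**Corollary 2.** *Suppose that (R) holds.*

*(a) The approximation (4.2) holds if*
$$k^2/n+k\sqrt{\nu/n}+\nu^{3/2}\sqrt{k/n}=o(\sqrt r).\tag{4.4}$$
*This condition follows from $k^3=o(n)$. When $\nu=O(\sqrt r)$, it is equivalent to $k^2=o(n\sqrt r)$.*

*(b) If $k=o(n^{2/3})$, $\tilde q=O(r/n)$ and $\nu=O(\sqrt r)$, then all conclusions of Theorem 2 hold. If also $\sum_i(v_i-\bar v)^2=o(\sqrt r)$, then (4.2) holds.*

Part (a) recovers the conclusion of Theorem 2 of Jacobson and Zou (2025) over their whole range of alternatives, under a weaker growth condition.

## 5. Particular Designs

### 5.1 Gaussian predictors

Independent Gaussian rows have nearly equal leverages, so Proposition 1 takes us well past the worst-case rate.

**Theorem 3.** *Let $k\ge2$. Suppose that the vectors of nonconstant predictors in $\mathcal M\cup\mathcal S$ are independent draws from a nonsingular normal distribution, and that the design is independent of the errors. Let $\theta^*$, $\mathbf C$ and $\mathbf t$ be nonrandom. Write $\mu_i\sim N(\mu_0,\tau^2)$, and assume that $\mu_0\ge-c(1+\tau)$ for a constant $c>0$. If (C2) holds in probability, $\nu=O_p(\sqrt r)$, and*
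$$(\log n)^3\Big\{\frac{k^3}{n^2(1+\tau)}+\frac{k\sqrt r}{n}\Big\}\to0,\tag{5.1}$$
*then the distance in (4.2), computed conditionally on the design, tends to zero in probability.*

For example, independent standard normal predictors with $s\asymp k$ standardized coefficients of order one have $\tau\asymp\sqrt k$. For fixed $r$, condition (5.1) then reads $k=o\{n^{4/5}/(\log n)^{6/5}\}$.

### 5.2 Designs for which the tests fail

The condition $B=o(\sqrt r)$ cannot be weakened to $B=O(\sqrt r)$, whether censoring is moderate, heavy or light. In the next result $\mathcal S$ is empty, so (C2) holds for sufficiently large $\lambda$, whatever inactive predictors are added.

**Proposition 2.** *Let $k\ge3$ and $1\le r\le k-1$.*

*(a) Let $n$ be even, $\mu=\mu_n\le0$, $N=n\Phi(\mu)$, $k=o(N^{2/3})$ and $k\log n=o(N)$. There is a bounded orthogonal design with $\mu_i\equiv\mu$, $q\asymp k/N$ and $B\asymp k^2/N$, and a true hypothesis with $r$ restrictions, for which the rejection probability tends to $\alpha$ if and only if $k^2=o(N\sqrt r)$. For fixed $\mu$, the design meets the requirements of (R).*

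*(b) Let $n_0\le n/2$, $k(\sqrt r+\log n)=o(n)$ and $n_0k^2/n^2\asymp\sqrt r$. There is a design with $N\asymp n$, $\Omega\asymp n_0$, $q\asymp k/n$ and $B\asymp\sqrt r$, and a true hypothesis with $r$ restrictions, for which the lower limit of the rejection probability exceeds $\alpha$.*

## 6. Concluding Remarks

Under (C1) and (C2), the vector $Pb$ determines whether the partial penalized Tobit tests have their usual chi-square behavior. Under the null hypothesis, this vector arises from unequal leverages at observations whose censoring status is uncertain.

Like those of Jacobson and Zou (2025), our results assume normal errors and a minimum signal strength, and concern local solutions whose existence is proved. We do not show that a given algorithm finds them. We also do not claim that the ranges in Corollary 2(b) and Theorem 3 are the largest possible. Extending them would require higher-order bias terms.

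## Supplementary Material

Dividing $y$ and $\mathbf t$ by $\sigma^*$, we may take $\sigma^*=1$. Unless particular coordinates are named, we work in a basis that is orthonormal for $\langle\cdot,\cdot\rangle$. Then $q_i=\|A_i\|_F^2$ and $\tilde q_i=\|A_iP\|_F^2$. We write $|\cdot|$ for the Euclidean norm, $Q=I-P$, and $\sum_+$ for a sum over the $N_+\le2N$ indices with $\mu_i>0$.

**Decomposition of the likelihood.** Write $F(u)=-\log L_n(\theta^*+u)=\sum_iF_i(A_iu)$. With $\xi_i=-\nabla F_i(0)$ and $Z_i=A_i'\xi_i$, the vector $Z=\sum_iZ_i$ has mean zero and covariance $I$. Put $Z^{(i)}=Z-Z_i$.

When $\mu_i>0$ we subtract the loss of the latent response, and define
$$\psi_i(l,g)=F_i(l,g)-\tfrac12\{(1+g)\varepsilon_i-l\}^2+\log(1+g).$$
When $\mu_i\le0$ we put $\psi_i=F_i$. Define vectors $e$ and $W$ by $\langle e,u\rangle=g(u)$ and $\langle W,u\rangle=\sum_+\varepsilon_il_i(u)$. Let
$$G(g)=\tfrac12g^2\sum\nolimits_+(\varepsilon_i^2-1)-N_+\{\log(1+g)-g+g^2/2\},$$
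$$R(u)=\sum_i\big[\psi_i(A_iu)-\psi_i(0)-\nabla\psi_i(0)'A_iu-\tfrac12(A_iu)'\{E\nabla^2\psi_i(0)\}A_iu\big].$$
Direct expansion gives the identity
$$F(u)-F(0)=-\langle Z,u\rangle+\tfrac12\|u\|^2-g(u)\langle W,u\rangle+G(g(u))+R(u).$$
With $c(u)=\langle W,u\rangle-G'(g(u))$, it follows that
$$\nabla F(u)=u-Z-g(u)W-c(u)e+\nabla R(u),\tag{S.1}$$
$$\Xi(u):=\nabla^2F(u)-I=-We'-eW'+G''(g(u))ee'+\nabla^2R(u).\tag{S.2}$$
For $|g|\le1/2$, we have $|G'(g)|\le O_p(\sqrt N)|g|+O(Ng^2)$ and $|G''(g)|\le O_p(\sqrt N)+O(N|g|)$.

Put $J_i=\nabla^2\psi_i(0)-E\nabla^2\psi_i(0)$, $\hat K_i=\nabla^3\psi_i(0)$ and $K_i=E\hat K_i$. Define
$$J=\sum_iA_i'J_iA_i,\qquad \hat K(u,\tilde u)=\sum_iA_i'\hat K_i(A_iu,A_i\tilde u),$$
and define $K$ from the $K_i$ in the same way. Lemma 1 supplies envelopes $V_i\le\bar V_i$ for the derivatives of $\psi_i$ and $F_i$.

**Consequences of (C1).** Lemma 1(a) and $q\to0$ give the first inequality below. The others follow by taking traces and by duality:
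$$\sum_i\bar\pi_i|A_iu|^2\lesssim\|u\|^2,\quad \sum_i\bar\pi_iq_i\lesssim k,\quad \sum_i\bar\pi_i\tilde q_i\lesssim r,\quad \Big\|\sum_iA_i'c_i\Big\|^2\lesssim\sum_i\frac{|c_i|^2}{\bar\pi_i}.\tag{S.3}$$
Since $\omega_i\lesssim\bar\pi_i$, they also hold with $\omega_i$ in place of $\bar\pi_i$. Further, $\operatorname{Cov}(W)\lesssim I$, $\|e\|^2\le1/N$, $\sum_i\omega_i\lesssim\min(N,\Omega)$ and $B\lesssim qk$. With $g_0=k/N+\sqrt{D/N}$,
$$1\le D\lesssim k,\qquad q\sqrt r+kD/N+D^3/N+g_0\sqrt r+g_0D\to0.\tag{S.4}$$

For a constant $c>0$, let $\mathcal K_c$ be the random convex set of vectors $u=L+u^\circ$ such that
$$L=Z-tPZ,\qquad u^\circ=c_1W+c_2e+u_1,$$
$$0\le t\le1,\quad |c_1|\le cg_0,\quad |c_2|\le ck,\quad \|u_1\|\le c\sqrt D.$$
The terms in $W$ and $e$ carry the degrees-of-freedom bias of the scale estimate. Keeping them separate is what permits large $k$ under light censoring. We also write $\varrho_i=|A_iu^\circ|+|A_iL|^2$.

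## S.1 Proofs of the Main Results

### Proof of Theorem 1

*Step 1: the oracle estimators.* Let $\Pi=I$ for the full model and $\Pi=Q$ for the reduced model. Consider triples with $|c_1|\le R_1g_0$, $|c_2|\le R_2k$ and $\|u_1\|\le R_3\sqrt D$. Put
$$u=(\Pi-I)\theta^*+\Pi(Z+c_1W+c_2e+u_1),$$
and map the triple to $(g(u),c(u),-\nabla R(u))$. By (S.1), a fixed point gives a feasible $\theta^*+u$ with $\Pi\nabla F(u)=0$.

We have $g_0\|PW\|=o_p(1)$ by (S.4) and $k\|Pe\|\lesssim\sqrt D$ by Lemma 2. For fixed radii, all these $u$ therefore lie in some $\mathcal K_c$, with $L=\Pi Z$, with probability tending to one. Taylor's theorem and Lemmas 4 and 7 give, uniformly,
$$\|\nabla R(L)\|\lesssim\|JL\|+\Big(\sum_iV_i|A_iL|^4\Big)^{1/2}=O_p(\sqrt D),$$
$$\|\nabla R(u)-\nabla R(L)\|\le\|Ju^\circ\|+o_p(1)\Big(\sum_iV_i|A_iu^\circ|^2\Big)^{1/2}=o_p(\sqrt D).$$
We also have
$$\|u\|\le\|Z\|+(1+R_3)\sqrt D+o_p(\sqrt k),\qquad |c(u)|\lesssim\{\|W\|+O_p(1)\}\|u\|+\|u\|^2,$$
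$$|g(u)|\le O_p(N^{-1/2})+(1+R_3)\sqrt{D/N}+R_2k/N+o_p(g_0).$$
The $O_p$ terms here do not depend on the radii. Given $\epsilon>0$, we can thus choose $R_3$, then $R_2$, then $R_1$, so that for large $n$ the map preserves its domain with probability at least $1-\epsilon$. Brouwer's theorem gives a fixed point. Since $F$ is convex and $\|\Xi(u)\|=o_p(1)$, this point is the unique oracle minimizer. As $\epsilon$ is arbitrary, we may now argue as if both minimizers lie in a fixed $\mathcal K_c$.

*Step 2: the penalty.* The unit ball around either minimizer lies in $\mathcal K_{c+1}$, so there $\nabla^2F\succeq I/2$ and $\|u\|=O_p(\sqrt k)$. By the first part of (C2), $|\delta_j|\ge|\delta_j^*|/2$ on this ball for all $j\in\mathcal S$, with probability tending to one. By concavity and the second part, $n\sum_{j\in\mathcal S}p_\lambda(|\delta_j|)$ has Lipschitz constant $o(1)$ on the ball.

A minimizer of $Q_n$ over the feasible part of the ball is therefore within $o(1)$ of the center, and is interior. Call these minimizers $\hat\theta_a=\theta^*+u_a$ and $\hat\theta_0=\theta^*+u_0$. They satisfy
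$$\|\nabla F(u_a)\|+\|Q\nabla F(u_0)\|=o_p(1).\tag{S.5}$$

For $j\notin\mathcal M\cup\mathcal S$, the derivative of $-\log L_n$ in $\delta_j$ is $\sum_ia_ix_{ij}\partial_1F_i(A_iu)$. Up to a constant, its absolute value is at most
$$\Big|\sum_ia_ix_{ij}\xi_{i1}\Big|+\Big(\sum_i\bar V_ia_i^2x_{ij}^2\Big)^{1/2}\Big(\sum_i\bar V_i|A_iu|^2\Big)^{1/2}.$$
By Bernstein's inequality and a union bound over $j$, the first two sums are uniformly $O_p(\varsigma\sqrt{\log p})$ and $O_p(\varsigma^2)$. The third is $O_p(k)$ by Lemma 4(b). Hence all these derivatives are $o_p(n\lambda)$, while the slope of the penalty in $nQ_n$ at zero is $c_*n\lambda$. Near either estimator, setting the inactive coordinates to zero thus lowers $Q_n$ and preserves feasibility. Both estimators are local solutions in the full parameter space.

*Step 3: the expansion.* Put
$$\eta=P(\theta^*+b),\qquad \rho=\sqrt{r+\nu^\dagger},\qquad \Delta=P\hat\theta_a-PZ-\eta.$$
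Lemma 6 gives $\|\eta\|^2\lesssim D$. We prove the stronger statement
$$\|\Delta\|^2=o_p(\sqrt r),\qquad \langle PZ+\eta,\Delta\rangle=o_p(\rho).\tag{S.6}$$

Write $u_a=Z+u^\circ$ and $\bar c=E\langle W,Z\rangle$. The variance of $\langle W,Z\rangle$ is $O(k)$: its diagonal terms contribute $O(\sum_+q_i^2)$, and its off-diagonal terms contribute $O(E\|W\|^2)$ by Lemma 3. Also,
$$\langle W,u^\circ\rangle=O_p(g_0k+k/\sqrt N+\sqrt{kD}),\qquad G'(g(u_a))=O_p(Ng_0^2).$$
Thus $c(u_a)-\bar c=O_p(k^2/N+\sqrt{kD})$. Since $\|Pe\|\lesssim\min(\sqrt D/k,N^{-1/2})$, (S.4) gives $\{c(u_a)-\bar c\}Pe=o_p(1)$. Likewise, $g(u_a)PW=o_p(1)$.

By Taylor's theorem,
$$\nabla R(u_a)=JZ+\tfrac12\hat K(Z,Z)+Ju^\circ+\Gamma,$$
where $\Gamma=\sum_iA_i'\Gamma_i$ and $|\Gamma_i|\lesssim V_i(|A_iZ|+|A_iu^\circ|)\varrho_i$. Let $b^\circ=-E\{JZ+\frac12K(Z,Z)\}$. Equations (S.1) and (S.5), with Lemmas 6 and 7, yield
$$\Delta=-P\{JZ+\tfrac12\hat K(Z,Z)+b^\circ\}-PJu_1-P\Gamma+o_p(1).$$
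We check (S.6) for each term. It is immediate for the last.

By Lemma 5, the first term has squared norm $O_p(qr+qB)=o_p(\sqrt r)$, and its inner product with $PZ$ is $o_p(\sqrt r)$. Its inner product with $\eta$ is $O_p(\sqrt{qrD}+\sqrt{qB}\,\|\eta\|)=o_p(\rho)$.

For the second term, Lemma 4(c) gives $\|PJu_1\|^2=O_p(qD\sqrt r)$ and
$$|\langle PZ+\eta,Ju_1\rangle|\le(\|JPZ\|+\|J\eta\|)\|u_1\|=O_p(\sqrt{qD}\,\rho).$$

For the third, Hölder's inequality and Lemmas 4 and 7 give, uniformly in $x$,
$$|\langle x,\Gamma\rangle|\le O_p(D^{3/4})\Big(\sum_iV_i|A_ix|^4\Big)^{1/4}.$$
The last sum is $O_p(\tilde q)$ uniformly over unit vectors in the range of $P$, and is $O_p(\tilde qr)$ for $x=PZ$. Since $\tilde qD^3=o(r)$, we get $\|P\Gamma\|^2=o_p(\sqrt r)$ and $\langle PZ,\Gamma\rangle=o_p(\sqrt r)$. Finally,
$$|\langle\eta,\Gamma\rangle|\le O_p(\sqrt D)\Big(\sum_iV_i|A_i\eta|^2|A_iZ|^2\Big)^{1/2}+O_p(D)\max_i|A_i\eta|.$$
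This is $O_p(\sqrt{qD}\,\|\eta\|+\sqrt{\tilde qD^3})=o_p(\rho)$, which proves (S.6). ∎

### Proof of Proposition 1

We have $f'(\mu)=\phi(\mu)/\Phi(-\mu)$ and $f''=f'(f'-\mu)$. Drop the index $i$, and evaluate $\phi$ and the derivatives of $f$ at $\mu$. The information for the pair $(x'\delta,\gamma)$ is
$$\begin{pmatrix}\pi+\phi(f'-\mu)&-\mu\pi-\phi\\-\mu\pi-\phi&(2+\mu^2)\pi+\mu\phi\end{pmatrix}.\tag{S.7}$$
This matrix maps $(\mu,1)'$ to $(-\kappa,2\pi)'$, which is the first claim. It follows that $w_i=2\pi_i-\mu_i\kappa_i$ and
$$u'\mathcal I_i\theta^*=w_ig(u)-\kappa_i\{x_i'u_\delta-\mu_ig(u)\}.$$
Now $\langle b-\frac12\bar v\theta^*,u\rangle=\frac12\sum_i(v_i-\bar v)u'\mathcal I_i\theta^*$ and $\sum_iw_i(v_i-\bar v)=0$. This gives (3.2). The last claim follows from $|u'\mathcal I_i\theta^*|^2\le w_i\,u'\mathcal I_iu$ and the Cauchy–Schwarz inequality. ∎

### Proof of Theorem 2

*Step 1: the Hessian in the tested direction.* Let $\zeta=P\hat\theta_a=PZ+\eta+\Delta$, so that $\|\zeta\|=O_p(\rho)$ and $\|\eta+\Delta\|^2=O_p(D)$. We claim that
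$$\sup_{u\in\mathcal K_c}\big\{|\zeta'\Xi(u)\zeta|+\|\Xi(u)\zeta\|^2\big\}=o_p(\rho).\tag{S.8}$$

We have $\langle e,\zeta\rangle=O_p(\sqrt{D/N})$, $\langle W,\zeta\rangle=\langle PW,\zeta\rangle=O_p(\sqrt r\rho)$ and $G''=O_p(Ng_0)$. The first three terms of (S.2) therefore contribute $O_p(\rho\sqrt{rD/N}+g_0D)$ to the quadratic form and $O_p(kD/N+r\rho^2/N+g_0^2D)$ to the squared norm. Both are $o_p(\rho)$, by (S.4) and $\rho\lesssim D$.

Next write $\nabla^2R(u)=\Lambda+\sum_iA_i'\Lambda_iA_i$, where $\Lambda=J+\hat K(L,\cdot)$ and $\|\Lambda_i\|\lesssim V_i\varrho_i$. By Lemma 4(b) and $\max_i\varrho_i=o_p(1)$, both contributions of the sum are bounded by a multiple of
$$\sum_iV_i\varrho_i|A_i\zeta|^2\le O_p(\sqrt D)\Big(\sum_iV_i|A_iPZ|^4\Big)^{1/2}+O_p(D)\max_i|A_i(\eta+\Delta)|.$$
This is $O_p(\sqrt{\tilde qDr}+\sqrt{\tilde qD^3})=o_p(\sqrt r)$.

Lemma 4 also gives $\|\Lambda\|=o_p(1)$, $\|\Lambda PZ\|^2=O_p(qr)$ and $\|\Lambda\eta\|^2=O_p(q\|\eta\|^2)$. Hence $\|\Lambda\zeta\|^2=o_p(\sqrt r)$, and
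$$\zeta'\Lambda\zeta=\langle PZ,\ JPZ+\hat K(PZ,Z)-t\hat K(PZ,PZ)\rangle+O_p(\sqrt{qD}\,\rho)+o_p(\sqrt r).$$
By Lemma 5, the inner product is $o_p(\sqrt r)+O_p(\sqrt{qr})$. This proves (S.8).

*Step 2: the three statistics.* Put $h=u_a-u_0$, so that $Ph=\zeta$. Let $\Xi_t=\Xi(u_0+th)$ and $\bar\Xi=\int_0^1\Xi_t\,dt$. By convexity of $\mathcal K_c$, (S.8) applies to these matrices, and their norms are $o_p(1)$. By (S.5), $Q(I+\bar\Xi)h=o_p(1)$, and so $\|Qh\|^2=o_p(\rho)$. Since $Qh\perp\zeta$,
$$h'(I+\Xi_t)h=\|\zeta\|^2+o_p(\rho)\quad\text{uniformly in }t.$$

Taylor's formula now gives
$$T_L=2\int_0^1t\,h'(I+\Xi_t)h\,dt-2\langle\nabla F(u_a),h\rangle=\|\zeta\|^2+o_p(\rho).$$

The Wald statistic equals $\min_{x:Px=0}(h-x)'(I+\Xi_1)(h-x)$. This differs from $h'(I+\Xi_1)h$ by at most $2\|Q(I+\Xi_1)h\|^2=o_p(\rho)$.

For the score statistic, write $-\nabla F(u_0)=\zeta+x$ with $x=Qh+\bar\Xi h-\nabla F(u_a)$. Then $\|x\|^2+|\langle\zeta,x\rangle|=o_p(\rho)$. The identity $(I+\Xi_0)^{-1}=I-\Xi_0+\Xi_0(I+\Xi_0)^{-1}\Xi_0$ and (S.8) give $T_S=\|\zeta\|^2+o_p(\rho)$.

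By (S.6), all three statistics equal $\|PZ+\eta\|^2+o_p(\rho)$.

*Step 3: Gaussian replacement.* We use Lindeberg's method. Let $\varphi$ be bounded with three bounded derivatives, and consider $x\mapsto\varphi\{(\|x\|^2-\rho^2)/\rho\}$. Its third derivative in direction $z$ is bounded by a multiple of
$$|\langle x,z\rangle|^3/\rho^3+|\langle x,z\rangle|\,\|z\|^2/\rho^2.$$
Replace the $\xi_i$ one at a time by independent Gaussian vectors with the same mean and covariance. At step $i$, let $X_i$ be $\eta$ plus the other projected summands, and put $s_i=\sqrt{\tilde q_i}+|A_i\eta|$. The argument for Lemma 4(a) gives $E|A_iX_i|^3\lesssim s_i^3$. The direction is $z=PA_i'\xi_i$ or its Gaussian version, and it satisfies $|\langle X_i,z\rangle|\le|A_iX_i||\xi_i|$ and $\|z\|^2\le\tilde q_i|\xi_i|^2$.

By (S.3), $\sum_i\bar\pi_is_i^2\lesssim\rho^2$. The total replacement error is therefore at most a multiple of
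$$\rho^{-2}\sum_i\bar\pi_is_i^3\lesssim\max_is_i\lesssim\sqrt{qD}\to0.$$
After all replacements, the squared norm has law $\chi^2(r,\nu^\dagger)$.

Every subsequence has a further subsequence along which $\{\chi^2(r,\nu^\dagger)-\rho^2\}/\rho$ has a continuous limit law. The limit is normal if $\rho\to\infty$, and is a standardized noncentral chi-square otherwise. The theorems of Slutsky and Pólya now give (4.1).

*Step 4: the criterion.* Pass to a subsequence on which $r$, $\nu$ and $\nu^\dagger$ converge, possibly to infinity.

- If $r+\nu$ and $r+\nu^\dagger$ are bounded, the two laws merge exactly when $\nu^\dagger-\nu\to0$.
- If only one is bounded, both (4.2) and the stated criterion fail.
- If both diverge, the laws are asymptotically normal, with means $r+\nu$ and $r+\nu^\dagger$ and variances $2r+4\nu$ and $2r+4\nu^\dagger$. They merge exactly when $\nu^\dagger-\nu=o(\sqrt{r+\nu})$.

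Under $\mathrm H_0$ we have $\nu=0$ and $\nu^\dagger=\|Pb\|^2$. The same limits show that the rejection probability stays above $\alpha$ when $\nu^\dagger/\sqrt r$ has a positive limit, and tends to one when that limit is infinite. The bound on $\|Pb\|$ is in Lemma 6. ∎

### Proofs of Corollaries 1 and 2

Theorem 2 gives $|\nu^\dagger-\nu|\lesssim B+\sqrt{\nu B}+o(1+\sqrt\nu)$. In Corollary 1 we have $D=O(\sqrt r)$, so $\tilde qD^3\lesssim(q\sqrt r)r=o(r)$. Thus (C1) holds and $\nu^\dagger-\nu=o(\sqrt r)$.

Under (R), we have $N\asymp n$, $q\lesssim k/n$, $B\lesssim k^2/n$ and $\varsigma^2\lesssim n$. In particular, (C2) holds.

Since $r\le k$, condition (4.4) implies $k\sqrt r/n\to0$, $k=o(n^{2/3})$ and $D\lesssim\sqrt r+\nu$. It also gives $k\nu^3/n=o(r)$. When $\nu\ge\sqrt r$, we have $k\nu/n\le k\nu^3/(nr)$. Hence (C1) holds, and (4.4) gives $\nu^\dagger-\nu=o(\sqrt r)$. The two remaining claims in (a) follow by substitution.

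In (b), $D=o(n^{1/3})$, so (C1) holds. The $w_i$ are bounded and $\bar v\to0$. Under the additional condition, Proposition 1 gives $P(\theta^*+b)=\{1+o(1)\}P\theta^*+o(r^{1/4})$. Therefore $\nu^\dagger-\nu=o(\sqrt r)$. ∎

### Proof of Theorem 3

The quantities in (C1), and $\nu^\dagger$, are invariant under invertible linear changes of the active predictors. We may therefore take $x_i=(1,X_{i1},\dots,X_{i,k-1})'$ with independent standard normal $X_{ij}$, and $\mu_i=\mu_0+\tau X_{i1}$. We use the coordinates $(\bar u,g)$, where $\bar u=u_\delta-g\delta^*$. In them $\theta^*=(0',1)'$, and $l_i$ has coefficient vector $z_i=(x_i',-\mu_i^-)'$.

*Information.* The form $u'\mathcal I_iu$ depends on $u$ through $(x_i'\bar u,g)$. It is at most $(x_i'\bar u)^2+2g^2$, the information in the latent response. On the event $\{X_{i1}\ge c\}$ we have $\mu_i\ge-c$, and Lemma 1(a) bounds the form below by a multiple of $(x_i'\bar u)^2+g^2$. Hence $E\mathcal I\asymp nI$, and $N\asymp n$ with probability tending to one.

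Bernstein's inequality on a $1/4$-net of the unit sphere, of size at most $9^{k+1}$, shows that $\mathcal I-E\mathcal I$ has spectral norm $O_p(\sqrt{kn})$. Thus $n\mathcal I^{-1}$ is within $O_p(\sqrt{k/n})$ of the bounded matrix $\Sigma=n(E\mathcal I)^{-1}$.

*Condition (C1).* We have $|A_iu|^2\lesssim(\log n)(x_i'\bar u)^2+(\log n)^2g^2$ and $\max_i|x_i|^2=O_p(k+\log n)$. Therefore $q=O_p(k\log^2n/n)$.

Represent the constraint by a nonrandom matrix $C_0$ with orthonormal rows, and let $Y_i$ have columns $(x_i',0)'$ and $(0',1)'$. Write $\mathcal I_i=Y_iM_iY_i'$ and $\mathcal I_{-i}=\mathcal I-\mathcal I_i$. Then
$$\mathcal I^{-1}Y_i=\mathcal I_{-i}^{-1}Y_i\,(I-M_iY_i'\mathcal I^{-1}Y_i).$$
With probability tending to one, the last factor is bounded and $\mathcal I_{-i}\gtrsim nI$ for all $i$. Since $\mathcal I_{-i}$ is independent of $x_i$, a Gaussian tail bound gives
$$\max_i\|C_0\mathcal I^{-1}Y_i\|_F^2=O_p\{(r+\log n)/n^2\}.$$
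As $(C_0\mathcal I^{-1}C_0')^{-1}\lesssim nI$, we obtain $\tilde q=O_p(r\log^2n/n)$.

If $0\le h(\mu)\lesssim e^{-\mu^2/4}$, integration over $X_{i1}$ gives
$$E\{h(\mu_i)(1+X_{i1}^4)\}\lesssim(1+\tau)^{-1}.\tag{S.9}$$
Apply this to $\omega_i-1/n$ times powers of $1+|\mu_i|$, and use $q_i\lesssim(1+|\mu_i|)^4|x_i|^2/n$. We find
$$\Omega=O_p\Big(\frac n{1+\tau}+\log^2n\Big),\qquad B=O_p\Big(\frac{k^2}{n(1+\tau)}\Big)+o_p(1).$$
By (5.1), condition (C1) holds in probability.

*The bias.* Let $nv_0$ be the trace of the block of $\Sigma$ belonging to $X_{i2},\dots,X_{i,k-1}$, so that $v_0=O(k/n)$. Uniformly in $i$,
$$n|v_i-v_0|\le|z_i'\Sigma z_i-nv_0|+O_p(\sqrt{k/n})\,|z_i|^2.$$
Put $t_i=1+X_{i1}^2+(\mu_i^-)^2$. Given $X_{i1}$, the second moments of $z_i'\Sigma z_i-nv_0$ and $|z_i|^2$ are $O(kt_i^2)$ and $O(k^2t_i^2)$. With $\epsilon_n=k/n+k^3/n^2$, it follows for any fixed $h\ge0$ that
$$\sum_ih(\mu_i)(v_i-v_0)^2=O_p\big[\epsilon_nE\{h(\mu_1)t_1^2\}\big].$$

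The product $w_i(1+\mu_i^-)^4$ is bounded, and $\sum_iw_i=\|\theta^*\|^2\asymp n$. Taking $h(\mu_i)=w_i$ gives $(\bar v-v_0)^2=O_p(\epsilon_n/n)$, so $\bar v=o_p(1)$. Taking $h(\mu_i)=\kappa_i^2$ and using (S.9) then gives
$$\sum_i\kappa_i^2(v_i-\bar v)^2=O_p\{\epsilon_n/(1+\tau)\}=o_p(1).$$
With probability tending to one, $\sum_i(x_i'\bar u)^2\lesssim n|\bar u|^2\lesssim\|u\|^2$ for all $u$. By (3.2), $\|b-\frac12\bar v\theta^*\|=o_p(1)$, and so $\nu^\dagger-\nu=o_p(\sqrt r)$.

For each $\epsilon>0$, all these bounds hold with deterministic constants and null sequences on sets of designs of probability at least $1-\epsilon$. Theorem 2 applies to every sequence of designs from those sets, and hence uniformly over them. ∎

### Proof of Proposition 2

Take $\sigma^*=1$ and $\mathcal M=\{0,\dots,k-1\}$.

(a) Let $\beta^*=(\mu,0,\dots,0)'$. Set $x_{i1}=1$ for $i\le n/2$ and $x_{i1}=-1$ otherwise, and
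$$x_{ij}=2\cos\{\pi(j-1)(2i-1)/n\}\,1\{i\le n/2\},\qquad 2\le j\le k-1.$$
The columns are orthogonal with squared length $n$. We test $\beta_1=\dots=\beta_r=0$.

Let $\iota$ be the upper left entry of (S.7). Then $\mathcal I$ is block diagonal, with a $2\times2$ block for $(\delta_0,\gamma)$ and the block $n\iota I$ for the slopes. Since $N\to\infty$, we have $a_i=a:=1+|\mu|$. The usual bounds on Mills' ratio give $\iota\asymp a^2\Phi(\mu)$ and $\kappa_i=\kappa\asymp a^3\Phi(\mu)$.

The $2\times2$ block contributes the same amount to every $q_i$, and this amount is $O(1/N)$ by Lemma 1(a). Each slope contributes at most $4a^2/(n\iota)\lesssim1/N$. Hence $q\asymp k/N$, $\tilde q\asymp r/N$ and $B\asymp k^2/N$, and (C1) holds.

The leverage $v_i$ is a constant plus $\sum_{j\ge2}x_{ij}^2/(n\iota)$, so $\sum_iv_ix_{i1}=(k-2)/\iota$. By Proposition 1, the $\delta_1$ coordinate of $b$ is $-\kappa(k-2)/(2n\iota^2)$. Therefore
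$$\|Pb\|^2\ge\frac{\kappa^2(k-2)^2}{4n\iota^3}\asymp\frac{k^2}N.$$
Theorem 2 supplies the matching upper bound and the conclusion.

(b) Let the first $n_0$ observations have only an intercept. For the others, set $x_{i1}=1$ and add $k-2$ bounded, centered, orthogonal cosine columns of squared length $n-n_0$. Take $\beta_1^*=n$ and all other coefficients zero. We test $\beta_0=\beta_2=\dots=\beta_r=0$.

Write $u_{(j)}$ for the $\delta_j$ coordinate of $u$. Lemma 1(a) and the information in the latent responses give
$$\|u\|^2\asymp n_0u_{(0)}^2+n\Big\{(u_{(0)}+u_{(1)}-ng)^2+\sum_{j\ge2}u_{(j)}^2+g^2\Big\}.$$
The first $n_0$ leverages thus share a value $v_1\asymp1/n_0=o(k/n)$. The others are $O(k/n)$, with average of order $k/n$. Hence $\bar v\asymp q\asymp k/n$, $\Omega\asymp n_0$ and $B\asymp\sqrt r$, and (C1) holds.

Let $u$ be the unit vector that maximizes $u_{(0)}$. It lies in the range of $P$, and satisfies $u_{(0)}=\sqrt{v_1}$ and $\langle\theta^*,u\rangle=0$. For $i>n_0$, $\kappa_i$ is exponentially small. By (3.2),
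$$\|Pb\|\ge\langle b,u\rangle=\tfrac12\phi(0)\,n_0(\bar v-v_1)\sqrt{v_1}+o(1)\asymp\sqrt{n_0}\,k/n\asymp r^{1/4}.$$
Theorem 2 completes the proof. ∎

## S.2 Supporting Lemmas

Lemmas 1 and 3 need no growth condition. The others assume (C1).

**Lemma 1.** *(a) In the original coordinates, $u'\mathcal I_iu\ge\pi_ig(u)^2$ and*
$$u'\mathcal I_iu\gtrsim\pi_i\{(1+\mu_i^-)^2l_i(u)^2+g(u)^2\}\ge\pi_i|A_iu|^2.$$

*(b) There are variables $V_i\ge\omega_i$, each depending only on $\varepsilon_i$, that bound the derivatives of $\psi_i$ of orders one to four on the disc of radius $1/2$. Put $\bar V_i=V_i+(1+\varepsilon_i^2)1\{\mu_i>0\}$. The same derivatives of $F_i$ are $O(\bar V_i)$. For an absolute constant $c$ and all $j\ge1$,*
$$EV_i^j\le c^jj!\,\omega_i,\qquad E\bar V_i^j\le c^jj!\,\bar\pi_i.$$
*Also, $E[V_i^j(1+|\xi_i|+|\varepsilon_i|1\{\mu_i>0\})^4]\lesssim\omega_i$ for $j=1,2$.*

*Proof.* (a) Drop the index $i$ and put $t=x'u_\delta$. Then
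$$u'\mathcal I_iu=\pi g^2+E\{d(t-gy)^2\}+(1-\pi)f''(\mu)t^2.$$
If $\mu\le0$, then $t=l$ and $f''(\mu)\ge\phi(\mu)\{\phi(\mu)+|\mu|\}\gtrsim\pi(1+|\mu|)^2$. If $\mu>0$, the middle term is at least $E[1\{\varepsilon>0\}(l-g\varepsilon)^2]\gtrsim l^2+g^2$.

(b) Let $\chi=1-d$ if $\mu>0$, and $\chi=d$ otherwise, so that $E\chi\le2\pi(1-\pi)$. Given $\chi=1$, the overshoot $z=|y^*|$ has density proportional to $e^{-|\mu|z-z^2/2}$ on $(0,\infty)$. Hence $Y=1+(1+|\mu|)z+z^2$ has conditional $j$th moment at most $c^jj!$. We take $V$ to be a large constant times
$$\omega+\chi\big[Y+\mu^21\{\mu<-4\sqrt{\log n}\}\big],$$
and check four cases. Write $(\alpha,g)$ for the argument of $\psi$.

- Suppose $\mu\le0$ and $d=1$. Then $\psi=\frac12(\varepsilon+gz-\alpha/a)^2-\log(1+g)$ with $\varepsilon=z+|\mu|$. Differentiation gives the bound.

- Suppose $\mu\le0$ and $d=0$. Then $\psi=f(\mu+\alpha/a)$, and $|f^{(j)}(t)|\lesssim(1+|t|)^{j-1}\phi(t)$ for $t\le1$. If $a=1+|\mu|$, the derivatives are $O\{\phi(\mu)/a\}=O(\pi)$. If $a=1/|\mu|$, they are $O(|\mu|^7e^{-\mu^2/8})=O(1/n)$.

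- Suppose $\mu>0$ and $d=1$. Then $\psi=0$.

- Suppose $\mu>0$ and $d=0$. With $t=(1+g)\mu+\alpha$,
$$\psi=\{f(t)-t^2/2\}-t(1+g)z-\tfrac12(1+g)^2z^2+\log(1+g).$$
Up to a constant, the term in braces is $-\log\int_0^\infty e^{-tx-x^2/2}dx$. Its $j$th derivative is, up to sign, a cumulant of size $O\{(1+t)^{-j}\}$. Since $1+t\ge(1+\mu)/2$, its derivatives in $(\alpha,g)$ are bounded. The other terms have derivatives of size $O(Y)$.

The first two moment bounds follow, using $\pi\mu^{2j}\le4^jj!/n$ when $\mu<-4\sqrt{\log n}$. For the last bound, note that $|\xi|\le V$ when $\mu\le0$. When $\mu>0$, the fourth moments of $\xi$ and $\varepsilon$ are bounded, and on $\{\chi=1\}$ we have $|\xi|\lesssim(1+\mu)^2$ and $|\varepsilon|=\mu+z$. The factor $(1+\mu^+)^8$ in $\omega$ absorbs these powers of $\mu$. ∎

**Lemma 2.** *We have $k^2\sum_i\omega_i|A_ie|^2\lesssim B$, $\ k\max_i|A_ie|\to0$, and $k\|Pe\|\lesssim\sqrt B+q\sqrt\nu$.*

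*Proof.* Note that $A_i\theta^*=(-a_i\mu_i^-,1)'$. Thus $\sum_i\omega_i|A_i\theta^*|^2=\Omega$ and $\max_i|A_i\theta^*|\lesssim\log n$. The latent loss has expected Hessian $\operatorname{diag}(1,2)$, so by (S.3),
$$\langle\theta^*,u\rangle=2N_+g(u)+\sum_i(A_i\theta^*)'\{E\nabla^2\psi_i(0)\}A_iu=2N_+\langle e,u\rangle+O(\sqrt\Omega\,\|u\|).$$
If $\Omega\le N/4$, then $N_+\ge N-2\Omega\ge N/2$, and we set $t=k/(2N_+)$. Otherwise we set $t=0$. In both cases $ke=t\theta^*+\tilde e$, where $0\le t\le q$, $t^2\Omega\le B$ and $\|\tilde e\|^2\lesssim B$. The three claims follow from (S.3) and $q\log n+qB\to0$. ∎

Let $E_i$ denote integration over $\varepsilon_i$ alone. A random vector has *degree* at most $j$ if it is a sum of functions of at most $j$ errors each.

**Lemma 3.** *If each $Y_i$ has degree at most $j$ and $E_iY_i=0$, then $E\|\sum_iY_i\|^2\le j\sum_iE\|Y_i\|^2$.*

*Proof.* Take the orthogonal decomposition $Y_i=\sum_TY_{i,T}$ of Hoeffding (1948), indexed by subsets $T$ of the observations. The component $Y_{i,T}$ vanishes unless $i\in T$ and $|T|\le j$. Apply the Cauchy–Schwarz inequality to $\sum_{i\in T}Y_{i,T}$ and sum over $T$. ∎

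In the next two lemmas, $\Pi$ and $\tilde\Pi$ range over $\{I,P\}$. Put $B_\Pi=\sum_i\omega_iq_i\|A_i\Pi\|_F^2$, so that $B_\Pi\le B$ and $B_P\lesssim qr$.

**Lemma 4.** *(a) For each fixed $j$, $E|A_i\Pi Z^{(i)}|^j\lesssim\|A_i\Pi\|_F^j$. For $j=1,2$ and $0\le j'\le4$,*
$$E(V_i^j|A_i\Pi Z|^{j'})\lesssim\omega_i\|A_i\Pi\|_F^{j'},\qquad E(V_i|A_iW|^2)\lesssim\omega_iq_i.$$
*In particular, for nonrandom $x$,*
$$\sum_iV_i|A_i\tilde\Pi Z|^2|A_i\Pi Z|^2=O_p(B_\Pi),\qquad \sum_iV_i|A_iPZ|^4=O_p(\tilde qr),$$
$$\sum_iV_i|A_i\Pi Z|^2|A_ix|^2=O_p(q\|x\|^2).$$

*(b) We have $\max_i(|A_i\Pi Z|+|A_iW|)=o_p(1)$ and $\|J\|=o_p(1)$. With probability tending to one, for all $u$ and $c_i$,*
$$\sum_i\bar V_i|A_iu|^2\lesssim\|u\|^2,\qquad \Big\|\sum_iA_i'c_i\Big\|^2\lesssim\sum_i|c_i|^2/V_i.$$

*(c) For nonrandom $x$, $E\|Jx\|^2\lesssim q\sum_i\omega_i|A_ix|^2$. Also, $E\|J\Pi Z\|^2\lesssim B_\Pi$ and $\|PJ\|^2=O_p(q\sqrt r)$.*

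*Proof.* By (S.3),
$$\sum_j\bar\pi_j\|A_i\Pi A_j'\|_F^2\lesssim\|A_i\Pi\|_F^2,\qquad \|A_i\Pi A_j'\|_F\le\sqrt q\,\|A_i\Pi\|_F.\tag{S.10}$$

(a) Rosenthal's inequality and (S.10) give the first bound. The second follows from independence, Lemma 1(b), and $|A_i\Pi Z_i|\le\|A_i\Pi\|_F^2|\xi_i|$. The same argument applies to $W$. The three sums are then bounded by the Cauchy–Schwarz and Markov inequalities.

(b) We use Theorem 6.2 of Tropp (2012). If independent centered symmetric matrices $X_i$ of order $d$ satisfy $EX_i^j\preceq\frac12j!\,R_0^{j-2}M_i^2$ for all $j\ge2$, then
$$\Pr\Big\{\lambda_{\max}\Big(\sum_iX_i\Big)\ge t\Big\}\le d\exp\Big\{-\frac{t^2/2}{\|\sum_iM_i^2\|+R_0t}\Big\}.$$
Apply this to $\pm A_i'J_iA_i$ and $(\bar V_i-E\bar V_i)A_i'A_i$, and with $d=1$ to the coordinates of $\pm A_i\Pi Z$ and $\pm A_iW$. By Lemma 1(b), (S.3) and (S.10), both $R_0$ and $\|\sum_iM_i^2\|$ are $O(q)$ in each case. All deviations are therefore $O_p(\sqrt{q\log n})=o_p(1)$. The last inequality follows by duality and $V_i\le\bar V_i$.

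(c) The first bound follows from independence. For the second, write
$$J\Pi Z-E(J\Pi Z)=\sum_iA_i'Y_i,\qquad Y_i=J_iA_i\Pi Z-E(J_iA_i\Pi Z_i).\tag{S.11}$$
Here $E_iY_i=0$, $E|Y_i|^2\lesssim\omega_i\|A_i\Pi\|_F^2$ and $|E(J_iA_i\Pi Z_i)|\lesssim\omega_i\|A_i\Pi\|_F^2$. Now apply Lemma 3 and (S.3).

For the third, let $X_i=PA_i'J_iA_i$, so that $PJ(PJ)'=\sum_{i,j}X_iX_j'$. Its mean has norm $O(q)$. The centered diagonal sum has expected squared Frobenius norm $O(\sum_i\omega_i\tilde q_i^2q_i^2)=O(q^3r)$. For the off-diagonal sum, this expectation is at most $2\operatorname{tr}(M^2)$, where $M=\sum_iEX_i'X_i$. Since $\|M\|\lesssim q$ and $\operatorname{tr}M\lesssim qr$, it is $O(q^2r)$. ∎

**Lemma 5.** *Let either $U=J\Pi Z$ and $\bar U=EU$, or $U=\hat K(\Pi Z,\tilde\Pi Z)$ and $\bar U=EK(\Pi Z,\tilde\Pi Z)$. Then*
$$\|\bar U\|^2\lesssim B_\Pi,\qquad \|P(U-\bar U)\|^2=O_p(qr+qB),\qquad \langle PZ,U-\bar U\rangle=o_p(\sqrt r).$$

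*Proof.* The bound on $\bar U$ follows from Lemma 4(c) in the first case. In the second, it follows from (S.3) and $|EK_i(A_i\Pi Z,A_i\tilde\Pi Z)|\lesssim\omega_i\sqrt{q_i}\,\|A_i\Pi\|_F$. For the other claims we treat $J$, $\hat K-K$ and $K$ in turn.

*The term $J$.* By (S.11) and Lemma 3, $E\|P(U-\bar U)\|^2\lesssim\sum_i\omega_i\tilde q_iq_i\lesssim qr$. Put $X_i=(A_iPZ)'Y_i$. Lemma 3 also gives $\sum_i(X_i-E_iX_i)=O_p(\sqrt{qr})$. Moreover,
$$E_iX_i=c_i'A_i\Pi Z^{(i)}+O(\omega_i\tilde q_iq_i),\qquad c_i=E(J_iA_iPZ_i)=O(\omega_i\tilde q_i).$$
Hence $\sum_iE_iX_i=\langle\sum_iA_i'c_i,\Pi Z\rangle+O_p(qr)$. By (S.3), this is $O_p(\sqrt{qr}+qr)=o_p(\sqrt r)$.

*The term $\hat K-K$.* Now let $Y_i=(\hat K_i-K_i)(A_i\Pi Z,A_i\tilde\Pi Z)$. Splitting $Z=Z^{(i)}+Z_i$ gives $E|Y_i|^2\lesssim\omega_iq_i^2$ and $E|E_iY_i|^2\lesssim\omega_i^2q_i^3$. Apply Lemma 3 to $PA_i'(Y_i-E_iY_i)$ and (S.3) to $E_iY_i$. This yields $E\|P\sum_iA_i'Y_i\|^2\lesssim q^2r+qB$.

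In $\sum_i(A_iPZ)'Y_i$, replace $Z$ by $Z^{(i)}$ throughout the $i$th term. The expected absolute change is at most a multiple of
$$\sum_i\omega_i\tilde q_i^{1/2}q_i^{3/2}\lesssim\sqrt{qrB}=o(\sqrt r).$$
The new terms have degree at most four and vanish under $E_i$. Their sum has second moment $O(\sum_i\omega_i\tilde q_iq_i^2)=o(r)$.

*The term $K$.* By (S.3), $\|K(x,\tilde x)\|^2\lesssim\sum_i\omega_i|A_ix|^2|A_i\tilde x|^2$. Sum this over orthonormal bases, with $x$ in the range of $P$, and use the symmetry of the trilinear form. It follows that $PK$ has squared Frobenius norm $O(B_P)=O(qr)$. The same inequality and (S.10) give, for every choice of $\Pi$ and $\tilde\Pi$,
$$\sum_jE\|K(\Pi Z_j,\tilde\Pi Z_j)\|^2\lesssim qB.\tag{S.12}$$

Let $U_0=PK(\Pi Z,\tilde\Pi Z)-P\bar U$. Separating diagonal and off-diagonal terms, and using $\sum_j\operatorname{Cov}(Z_j)=I$, we obtain $E\|U_0\|^2\lesssim qr+qB$. Next,
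$$\langle Z,U_0\rangle=\sum_j\langle Z_j,E_jU_0\rangle+\sum_j\langle X_j,Z^{(j)}\rangle+\sum_j\langle PZ_j,Y_j-EY_j\rangle,$$
where now $Y_j=K(\Pi Z_j,\tilde\Pi Z_j)$ and $X_j=\tilde\Pi K(PZ_j,\Pi Z_j)+\Pi K(PZ_j,\tilde\Pi Z_j)$.

By Lemma 3 and Jensen's inequality, the first sum has second moment at most
$$3\sum_jE\{U_0'\operatorname{Cov}(Z_j)U_0\}=3E\|U_0\|^2=o(r).$$
By (S.12) and the Cauchy–Schwarz inequality, the third has absolute mean $O(\sqrt{rqB})=o(\sqrt r)$. The second equals
$$\sum_j\langle X_j-EX_j,Z^{(j)}\rangle-\sum_j\langle EX_j,Z_j\rangle+\Big\langle\sum_jEX_j,Z\Big\rangle.$$
The first two parts have second moments $O(qB)$, by Lemma 3 and (S.12). The last has second moment $\|\sum_jEX_j\|^2\lesssim B_P\lesssim qr$, by the bound on $\bar U$. ∎

**Lemma 6.** *Let $\bar c=E\langle W,Z\rangle$ and $b^\circ=-E\{JZ+\frac12K(Z,Z)\}$. Then $b=\bar ce+b^\circ+O(N^{-1/2})$, and $\|Pb\|\lesssim\sqrt B+o(1)$.*

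*Proof.* We compute in two ways the bias vector of Cox and Snell (1968),
$$b_{\rm CS}=-E\big[\nabla^2F(0)Z+\tfrac12\{E\nabla^3F(0)\}(Z,Z)\big].$$
First, (S.2) and $G'''(0)=-2N_+$ give
$$b_{\rm CS}=b^\circ+E(\langle e,Z\rangle W)+\big[\bar c-E\{G''(0)\langle e,Z\rangle\}+N_+\|e\|^2\big]e.$$
Since $\operatorname{Cov}(W)\lesssim I$ and $EG''(0)^2=2N_+$, this equals $b^\circ+\bar ce+O(N^{-1/2})$.

Second, by independence,
$$b_{\rm CS}=\sum_iA_i'\sum_{j,j'=1}^2(A_iA_i')_{jj'}\,E\big\{\partial_jF_i\,\nabla\partial_{j'}F_i-\tfrac12\nabla\partial_j\partial_{j'}F_i\big\}(0).$$
Each expectation is $O(\bar\pi_i)$, and $|(A_iA_i')_{jj'}|\le|A_ie|$ unless $j=j'=1$. By (S.3), those terms contribute $O(\|e\|)=O(N^{-1/2})$.

For $j=j'=1$, we have $(A_iA_i')_{11}=a_i^2v_i$ and $\partial_1=a_i^{-1}\partial_t$, where $t=x_i'\delta$. In the coordinates $(t,\gamma)$, with the index dropped on the right,
$$\partial_tF_i=-d\varepsilon+(1-d)f',\qquad \nabla\partial_tF_i=\binom{d+(1-d)f''}{-dy},\qquad \nabla\partial_t^2F_i=\binom{(1-d)f'''}{0}.$$
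We have $E(d\varepsilon)=(1-\pi)f'=\phi$, $E(d\varepsilon y)=\pi$, and $(1-\pi)f'''=\phi\{(f'-\mu)^2+f''-1\}$. Hence
$$E\big\{\partial_tF_i\,\nabla\partial_tF_i-\tfrac12\nabla\partial_t^2F_i\big\}=\binom{\frac12\phi\{f''-1-(f'-\mu)^2\}}{\pi}=\frac12\binom{-\kappa}{2\pi}.$$
By Proposition 1, this vector corresponds to $\frac12\mathcal I_i\theta^*$. The terms with $j=j'=1$ therefore sum to $b$.

Finally, $|\bar c|\lesssim k$. Lemmas 2 and 5 give $\|Pb\|\lesssim\sqrt B+q\sqrt\nu+N^{-1/2}=\sqrt B+o(1)$. ∎

**Lemma 7.** *For fixed $c$, the following hold uniformly over $u=L+u^\circ\in\mathcal K_c$ and its representations:*
$$\|u\|=O_p(\sqrt k),\qquad g(u)=O_p(g_0),\qquad \max_i(|A_iL|+|A_iu^\circ|)=o_p(1),$$
$$\sum_iV_i\varrho_i^2=O_p(D),\qquad \|J(u^\circ-u_1)\|=o_p(1),\qquad \|\Xi(u)\|=o_p(1).$$

*Proof.* The first two bounds follow from $\|Z\|+\|W\|=O_p(\sqrt k)$ and $|\langle e,L\rangle|+|\langle e,W\rangle|=O_p(N^{-1/2})$. The third follows from Lemmas 2 and 4(b), and $|A_iu_1|\le c\sqrt{qD}$.

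By Lemma 4(a),
$$g_0^2\sum_iV_i|A_iW|^2=O_p\Big(g_0^2\sum_i\omega_iq_i\Big)=O_p(qB+kD/N)=o_p(1).$$
Lemma 2 gives $k^2\sum_iV_i|A_ie|^2=O_p(B)$. Lemma 4 gives $\sum_iV_i|A_iu_1|^2=O_p(D)$ and $\sum_iV_i|A_iL|^4=O_p(B)$. Together these prove the fourth bound.

Since $\|J_i\|\lesssim V_i$, the last display and Lemma 4(b) give $g_0\|JW\|=o_p(1)$. Lemmas 2 and 4(c) give $k^2E\|Je\|^2\lesssim qB\to0$. This proves the fifth bound.

Finally, (S.2) and Lemma 4(b) show that
$$\|\Xi(u)\|\le O_p(\sqrt{k/N}+g_0)+\|J\|+O_p(1)\max_i|A_iu|=o_p(1).\qquad∎$$

## References

Chardon, H., Pathak, R. and Zhivotovskiy, N. (2026). Beyond modern asymptotics for log-likelihood ratios in logistic regression. arXiv:2608.02507.

Cox, D. R. and Snell, E. J. (1968). A general definition of residuals. *Journal of the Royal Statistical Society, Series B* **30**, 248–275.

Fernández-Val, I. (2009). Fixed effects estimation of structural parameters and marginal effects in panel probit models. *Journal of Econometrics* **150**, 71–85.

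Fernández-Val, I. and Weidner, M. (2016). Individual and time effects in nonlinear panel models with large $N$, $T$. *Journal of Econometrics* **192**, 291–312.

Greene, W. (2004). Fixed effects and bias due to the incidental parameters problem in the Tobit model. *Econometric Reviews* **23**, 125–147.

Hahn, J. and Newey, W. (2004). Jackknife and analytical bias reduction for nonlinear panel models. *Econometrica* **72**, 1295–1319.

Ham, D., Yu, M. and Jacobson, T. (2026). Large-scale linear hypothesis testing for high-dimensional online M-estimation. arXiv:2610.07418.

He, Y., Jiang, T., Wen, J. and Xu, G. (2021). Likelihood ratio test in multivariate linear regression: from low to high dimension. *Statistica Sinica* **31**, 1215–1238.

Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. *Annals of Mathematical Statistics* **19**, 293–325.

Jacobson, T. (2024). Strong oracle guarantees for partial penalized tests of high dimensional generalized linear models. arXiv:2408.00270.

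Jacobson, T. and Zou, H. (2025). Linear hypothesis testing for high dimensional Tobit models. *Statistica Sinica*, doi:10.5705/ss.202023.0118.

Olsen, R. J. (1978). Note on the uniqueness of the maximum likelihood estimator for the Tobit model. *Econometrica* **46**, 1211–1215.

Portnoy, S. (1988). Asymptotic behavior of likelihood methods for exponential families when the number of parameters tends to infinity. *Annals of Statistics* **16**, 356–366.

Shi, C., Song, R., Chen, Z. and Li, R. (2019). Linear hypothesis testing for high dimensional generalized linear models. *Annals of Statistics* **47**, 2671–2703.

Sur, P., Chen, Y. and Candès, E. J. (2019). The likelihood ratio test in high-dimensional logistic regression is asymptotically a rescaled chi-square. *Probability Theory and Related Fields* **175**, 487–558.

Tang, Y. and Reid, N. (2020). Modified likelihood root in high dimensions. *Journal of the Royal Statistical Society, Series B* **82**, 1349–1369.

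Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics* **12**, 389–434.
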